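# The exact constant factor of self-tuned block mirror descent on nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-tuned stepsizes of Majlesinasab, Yousefian and Pourhabib minimize the constant in an $O(1/t)$ upper bound for randomized block stochastic mirror descent (RBSMD). We determine the constant that the method actually attains on strongly convex problems built from maxima of smooth functions, such as the support vector machine (SVM). (i) When the Lagrange multiplier is unique, and in two further cases, the rescaled iterate converges with all moments to the stationary law of a diffusion reflected in the critical cone. Strict complementarity is not needed. (ii) Block sampling turns the multiplier into a source of noise, even with exact subgradients. (iii) A vanishing smoothing removes this noise, and has a limit law with no condition on the multipliers. For the SVM we obtain both constants in closed form. Their ratio can be arbitrarily large.

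## I. Introduction

This note concerns the problem

$$\min_{\beta\in\mathscr B}\ F(\beta):=\mathsf E[f(\beta,\xi)],\qquad \mathscr B=\prod_{i=1}^l\mathscr B_i\subset\mathbb R^n, \tag{SO}$$

where the sets $\mathscr B_i$ are compact and convex, and $F$ is strongly convex but not differentiable at its minimizer $\beta^*$. RBSMD methods, introduced by Dang and Lan [3], update one random block per iteration. Majlesinasab, Yousefian and Pourhabib [1] proved an $O(1/t)$ mean squared error bound for the non-averaged iterate, and found the stepsizes that minimize it. Earlier work on self-tuned stepsizes [2] smoothed the objective, whereas [1] takes subgradient steps. We ask what constant factor results on a given problem, such as the SVM model of [1], and whether giving up smoothing changes it.

The function $F(\beta)=|\beta^1+\beta^2|+\frac12|\beta|^2$, with exact subgradients, shows what is at stake. Full steps oscillate along $\pm(1,1)$, across the kink, and cancel. A block step follows a coordinate axis, so it also moves the iterate along the kink. We will see that $t\,\mathsf E|\beta_t|^2$ tends to $0$ with one block and to $2$ with two. This noise is generated by the oscillation itself, and in general its conditional covariance has no limit at $\beta^*$.

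Existing analyses of block subgradient methods give upper bounds [1], [3], [4], and worst-case lower bounds up to constants [5]. Exact constants are classical for smooth stochastic approximation [6]. With constraints, Buche and Kushner [7] obtained reflected diffusion limits, and Duchi and Ruan [8] proved asymptotic normality of a dual averaging method. The closest nonsmooth result we know is that of Davis, Drusvyatskiy and Jiang [9], who prove asymptotic normality of averaged iterates. They require an active manifold, and take the limiting covariance of the noise along it as a hypothesis. Here there may be no active manifold, and that covariance is what must be found. Our contributions are as follows.

*(1) Limit law:* We identify the limit of $\sqrt t(\beta_t-\beta^*)$ for general mirror maps and sampling probabilities (Theorem 1). The method behaves as if it drew each smooth piece at random, with probability equal to its multiplier. It is well known that subgradient frequencies recover multipliers [10], [11]. We show that they also determine the noise.

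*(2) The cost of not smoothing:* We apply Nesterov's smoothing [12] with a vanishing width. Under a unique multiplier and strict complementarity, this strictly lowers the constant unless the kink is aligned with the blocks (Comparison 1).

*(3) Constant factor of the SVM:* We compute both constants for almost every data set and every regularization parameter $\lambda$. On separable data, the subgradient constant generally grows as $1/\lambda$, while the smoothed constant stays bounded (Comparison 2).

Section II develops the limit laws, Section III evaluates the constants, and Section IV concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm. Each block also has a norm $\|\cdot\|_i$, and $\|x\|^2=\sum_i\|x^i\|_i^2$. The matrix $U_i$ is the coordinate projection onto block $i$. A subspace $V$ *splits* if $U_iV\subset V$ for all $i$. We set $x_t=\beta_t-\beta^*$, and $\mathsf E_t$ denotes expectation given the draws before iteration $t$. The constant $C$ may change from line to line.

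## II. Limit laws for self-tuned RBSMD

Let each $\omega_i$ be a $C^2$ function whose Bregman divergence $D_i(x,z)=\omega_i(z)-\omega_i(x)-\langle\nabla\omega_i(x),z-x\rangle$ satisfies

$$\tfrac{\mu_\omega}{2}\|z-x\|_i^2\le D_i(x,z)\le\tfrac{\mathfrak L_{\max}}2\|z-x\|_i^2$$

on $\mathscr B_i$, with $\mu_\omega>0$. At iteration $t$ we independently draw $\xi_t$ and a block $i_t$, which equals $i$ with probability $p_i>0$. Only that block changes:

$$\beta_{t+1}^{i_t}=\operatorname*{argmin}_{z\in\mathscr B_{i_t}}\big\{\eta_t\langle g_t^{i_t},z\rangle+D_{i_t}(\beta_t^{i_t},z)\big\}. \tag{RBSMD}$$

### A. The schemes and the limiting process

**Assumption 1.** The minimizer $\beta^*$ is interior to $\mathscr B$, and

$$f(\beta,\xi)=\phi(\beta,\xi)+\max_{1\le k\le r}\psi_{j(\xi)k}(\beta),$$

where $j(\xi)$ takes each value $j\in\{1,\dots,m\}$ with probability $\pi_j>0$. The *pieces* $\psi_{jk}$ are convex and $C^2$. The function $\phi(\cdot,\xi)$ is $C^1$, and $\sup_{\mathscr B}|\nabla\phi(\cdot,\xi)|$ has a sub-Gaussian tail. The mean $\Phi=\mathsf E\phi(\cdot,\xi)$ is $C^2$ and $\mu_F$-strongly convex for $\|\cdot\|$.

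**Assumption 2.** The stepsizes are positive and deterministic, and $\eta_{t+1}^{-1}-\eta_t^{-1}\to1/c$, where $1/\theta<c<\infty$ and $\theta=2\mu_F\min_ip_i/\mathfrak L_{\max}$.

The self-tuned rule of [1] is $\eta_{t+1}=\eta_t(1-\theta\eta_t/2)$. It satisfies Assumption 2 with $c=2/\theta$, for every $\eta_0\in(0,1/\theta]$.

Let $w_t=(w_{t,jk})$ be an array whose rows are probability vectors, and set

$$g_t=\nabla\phi(\beta_t,\xi_t)+\sum_k w_{t,j(\xi_t)k}\nabla\psi_{j(\xi_t)k}(\beta_t).$$

We study two choices of weights.

- In the *subgradient scheme* of [1], row $j$ puts mass one on a piece that is maximal at $\beta_t$. Here we set $\delta_t=0$.
- In the *smoothed scheme*, row $j$ maximizes $\sum_kv_k\psi_{jk}(\beta_t)-\frac{\delta_t}2|v|^2$ over probability vectors $v$. Here $\delta_t=(t+1)^{-b}$, with $b\in(\frac12,1)$ fixed throughout.

All rows are determined before $(i_t,\xi_t)$ is drawn, although only one is computed. In both schemes,

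$$w_{t,jk}>0\quad\Longrightarrow\quad \psi_{jk}(\beta_t)\ge\max_{k'}\psi_{jk'}(\beta_t)-\delta_t. \tag{1}$$

Let $I_j$ be the set of pieces of row $j$ that are maximal at $\beta^*$. Let $\mathcal W$ be the set of weight arrays carried by these pieces. With $u_{jk}=\nabla\psi_{jk}(\beta^*)$, define

$$u(w)=\nabla\Phi(\beta^*)+\sum_{j,k}\pi_jw_{jk}u_{jk},\qquad h(x)=\max_{w\in\mathcal W}\langle u(w),x\rangle .$$

Then $h=F'(\beta^*;\cdot)\ge0$. The nonempty set of *multipliers*, the *critical cone*, and its span are

$$\mathcal Q=\{q\in\mathcal W:u(q)=0\},\qquad K=\{x:h(x)=0\},\qquad V=\operatorname{span}K .$$

Strict complementarity means $K=V$.

Call a piece *supported* if some multiplier gives it positive weight. For $q\in\mathcal Q$ and $v\in K$ we have $\langle u(q),v\rangle=h(v)$, so every supported piece maximizes $\langle u_{jk},v\rangle$ over $I_j$. Hence

$$\langle u_{jk}-u_{jk'},v\rangle=0\quad\text{for supported }k,k'\text{ and all }v\in V. \tag{2}$$

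Put $\gamma_k(\xi)=\nabla\phi(\beta^*,\xi)+u_{j(\xi)k}$ and $\gamma_w(\xi)=\sum_kw_{j(\xi)k}\gamma_k(\xi)$. For a matrix $H$, let $\mathcal S(H)=\sum_ip_i^{-1}U_iHU_i$. Define

$$M=\operatorname{diag}\big(p_i^{-1}\nabla^2\omega_i(\beta^{*i})\big),\qquad A(w)=\nabla^2\Phi(\beta^*)+\sum_{j,k}\pi_jw_{jk}\nabla^2\psi_{jk}(\beta^*),$$

$$\Sigma(w)=\mathcal S\Big(\mathsf E\sum_kw_{j(\xi)k}\gamma_k\gamma_k^\top\Big),\qquad \bar\Sigma(w)=\mathcal S\big(\mathsf E\,\gamma_w\gamma_w^\top\big).$$

We have $A(w)\succeq\frac\theta2M$. The map $\Sigma$ is linear, and it agrees with $\bar\Sigma$ on arrays of zeros and ones. Let $\Pi$ be the $M$-orthogonal projection onto $V$.

We use two published facts about polyhedra.

*Hoffman's lemma* [13]. The distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times its largest violation. The constant depends only on the coefficient matrix.

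*The reflection map* [14]. Equip $V$ with the $M$-inner product. For a càdlàg path $\Psi$ in $V$ starting in $K$, there is a unique path $\Gamma\Psi=\Psi-R$ in $K$ such that $R(0)=0$, $R$ has locally bounded variation, and $dR$ is an outward normal to $K$ at $\Gamma\Psi$. Since $K$ is polyhedral, $\Gamma$ is Lipschitz in the uniform norm. It preserves continuity. On a step path, it adds each jump and then projects onto $K$.

Given a matrix $A$ with $A\succeq\frac\theta2M$ on $V$, and a Brownian motion $W$ with covariance $\Sigma$, consider

$$X=\Gamma\Big(X(0)-\int_0^{\cdot}\Pi\big(cM^{-1}A-\tfrac12I\big)X\,ds+c\,\Pi M^{-1}W\Big). \tag{3}$$

Picard iteration gives a unique solution. By monotonicity of the normal cone, two solutions driven by the same $W$ satisfy

$$|X(s)-X'(s)|_M^2\le e^{-(\theta c-1)s}|X(0)-X'(0)|_M^2. \tag{4}$$

Itô's formula bounds the second moments uniformly in time. Thus (3) has a unique stationary law $\mathsf R(A,\Sigma)$, to which every solution converges. This law depends on $A$ and $\Sigma$ only as quadratic forms on $V$. It is Gaussian if $K=V$, and half-normal if $K$ is a half-line.

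The substitution $\beta\mapsto M^{1/2}\beta$ respects the blocks and the form of the algorithm. **In the proofs of this section and the Appendix, we therefore take $M=I$.**

### B. Localization on the critical cone

For $y\in\mathbb R^n$, let $\mathsf w(y)$ maximize $\langle u(w),y\rangle-\frac12|w|_\pi^2$ over $\mathcal W$, where $|w|_\pi^2=\sum_{j,k}\pi_jw_{jk}^2$. Projection onto a simplex is nonexpansive. So, for small $x$ and $\delta$, the smoothed weights at $\beta^*+x$ with width $\delta$ equal

$$\mathsf w(x/\delta)+O(|x|^2/\delta). \tag{5}$$

Let $q^\circ$ be the multiplier of least norm $|\cdot|_\pi$. The next lemma is proved in the Appendix.

**Lemma 1.** In both schemes, $\mathsf E|x_t|^{2N}=O(t^{-N})$ for every integer $N\ge1$. Consequently, $|x_t|^2=O(t^{\epsilon-1})$ a.s. for every $\epsilon>0$.

Write $\hat g_t=p_{i_t}^{-1}U_{i_t}g_t$ and $\bar g_t=\mathsf E_t\hat g_t=\mathsf E_tg_t$. Define the dual error by $\tilde x_t^i=p_i^{-1}(\nabla\omega_i(\beta^i_t)-\nabla\omega_i(\beta^{*i}))$, so that $\tilde x_t=x_t+o(|x_t|)$.

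We always have $|x_{t+1}-x_t|\le C\eta_t|g_t|$, and $|g_t|=O(\log t)$ a.s. Almost surely, for large $t$, the iterates are interior, $w_t\in\mathcal W$, and

$$\tilde x_{t+1}=\tilde x_t-\eta_t\hat g_t,\qquad \bar g_t=u(w_t)+A(w_t)x_t+o(|x_t|). \tag{6}$$

Continuity of $\nabla^2\omega_i$ and dominated convergence give

$$\mathsf E_t\big|x_{t+1}-x_t+\eta_t\hat g_t\big|\le\eta_te_t,\qquad e_t\le C,\quad e_t\to0\ \text{a.s.} \tag{7}$$

Finally, (1) shows that for large $t$,

$$\langle u_{jk'}-u_{jk},x_t\rangle\le\delta_t+C|x_t|^2\quad\text{whenever }w_{t,jk}>0,\ k'\in I_j. \tag{8}$$

**Lemma 2.** In both schemes, $d_t:=\operatorname{dist}(x_t,K)=o(t^{-1/2})$ a.s.

*Proof.* We use a drift argument in the manner of Hajek [15]. Hoffman's lemma gives $h(x_t)\ge\kappa d_t$ for some $\kappa>0$. If $d_t>0$, let $n_t=(x_t-\operatorname{proj}_Kx_t)/d_t$. Since $\langle u(w_t),\cdot\rangle\le0$ on $K$, (8) gives

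$$\langle u(w_t),n_t\rangle\ge\kappa-(\delta_t+C|x_t|^2)/d_t.$$

Also,

$$d_{t+1}\le d_t+\langle n_t,x_{t+1}-x_t\rangle+|x_{t+1}-x_t|^2/(2d_t).$$

Fix $b'\in(\frac12,b)$. By (6), (7) and Lemma 1, almost surely for large $t$,

$$d_t\ge t^{-b'}\quad\Longrightarrow\quad\mathsf E_td_{t+1}\le d_t-\kappa\eta_t/2 .$$

The differences $d_{\tau+1}-\mathsf E_\tau d_{\tau+1}$ are conditionally sub-Gaussian with scale $C/\tau$. By Azuma's inequality and Borel–Cantelli, their sums over $s\le\tau<t$ are eventually at most $Ct^{-1}\sqrt{(t-s)\log t}$, for all $s\in[t/2,t]$.

Let $s$ be the smallest integer in $[t/2,t]$ such that $d_\tau\ge\tau^{-b'}$ for all $s\le\tau<t$. Then, for some $\kappa'>0$,

$$d_t\le d_s-\kappa'\frac{t-s}t+C\frac{\sqrt{(t-s)\log t}}t\le d_s+C\frac{\log t}t .$$

Since $d_s\to0$, the first inequality excludes $s=\lceil t/2\rceil$ for large $t$. Hence $d_{s-1}<(s-1)^{-b'}$, and so $d_t=O(t^{-b'})$. ∎

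### C. Frequencies of the pieces

When there are several multipliers, the oscillation across the kinks may select one. For affine pieces, this oscillation is described by the following walk on $\ker\Pi$:

$$y^+=y-(I-\Pi)M^{-1}p_i^{-1}U_i\gamma_k(\xi). \tag{9}$$

Here $(i,\xi)$ is a fresh draw, and $k=k_{j(\xi)}(y)$, where $k_j(y)$ is the first supported piece maximizing $\langle u_{jk},y\rangle$ among supported pieces.

**Lemma 3.** The following hold.

(a) In both schemes, $\frac1T\sum_{t<T}u(w_t)\to0$ a.s. Hence the averages of $w_t$ approach $\mathcal Q$, and $\frac1T\sum_{t<T}\langle u(w_t),v\rangle^2\to0$ for all $v\in V$.

(b) In the smoothed scheme, $\frac1T\sum_{t<T}\mathsf E|w_t-q^\circ|\to0$.

(c) Suppose the pieces in each row are distinct affine functions. Suppose also that, given $j(\xi)$, the vector $\nabla\phi(\beta^*,\xi)$ has an everywhere positive density. Then (9) has a unique invariant law $\nu$. In the subgradient scheme, the averages of $w_t$ converge in probability to $q^\nu$, where $q^\nu_{jk}=\nu\{y:k_j(y)=k\}$.

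*Proof.* (a) By (6), eventually $\hat g_t=(\tilde x_t-\tilde x_{t+1})/\eta_t$. Since $\tilde x_t\to0$ and $1/\eta_t$ has bounded increments, summation by parts gives $\sum_{t<T}\hat g_t=o(T)$. The martingale law of large numbers transfers this to $\bar g_t$, and hence to $u(w_t)$.

For $v\in K$, the bounded numbers $\langle u(w_t),v\rangle$ are eventually nonpositive and average to zero. So their squares average to zero. This extends linearly to $V$.

(b) Let $F_t$ be $F$ with each maximum replaced by the optimal value of the problem defining the smoothed weights. Then $\bar g_t=\nabla F_t(\beta_t)$, the gradient of $F_t$ is $C/\delta_t$-Lipschitz, and $|F_{t+1}-F_t|\le\delta_t-\delta_{t+1}=o(\eta_t)$. Since $\eta_t=o(\delta_t)$, (7) yields

$$\mathsf EF_{t+1}(\beta_{t+1})\le\mathsf EF_t(\beta_t)-\eta_t\mathsf E|\bar g_t|^2+o(\eta_t).$$

We have $\mathsf EF_t(\beta_t)\to F(\beta^*)$. Dividing by $\eta_t$ and summing by parts gives $\frac1T\sum_{t<T}\mathsf E|\bar g_t|^2\to0$.

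By (5) and Lemma 1, $w_t-\mathsf w(x_t/\delta_t)\to0$ a.s. It therefore suffices to show that $u(\mathsf w(y_N))\to0$ implies $\mathsf w(y_N)\to q^\circ$, for any sequence $y_N$.

The array $\mathsf w(y_N)$ has least norm in $\{w\in\mathcal W:u(w)=u(\mathsf w(y_N))\}$. By Hoffman's lemma, this set contains a point within $C|u(\mathsf w(y_N))|$ of $q^\circ$. Every limit point of $\mathsf w(y_N)$ is thus a multiplier of norm at most $|q^\circ|_\pi$, and equals $q^\circ$.

(c) Put $y_t=(I-\Pi)x_t/\eta_t$. We have $\langle\bar g_t,x_t\rangle\ge F(\beta_t)-F(\beta^*)\ge h(x_t)\ge\kappa\eta_t|y_t|$. Inequality (14) of the Appendix, with $\ell_t=\mathcal L(\beta_t,\beta^*)$, gives

$$\kappa\,\mathsf E|y_t|\le\eta_t^{-2}(\mathsf E\ell_t-\mathsf E\ell_{t+1})+C.$$

Since $\mathsf E\ell_t=O(1/t)$, summation by parts yields $\frac1T\sum_{t<T}\mathsf E|y_t|\le C$.

Consider the empirical distribution of the first $T$ shifts of the sequence $(y_t,w_t,\zeta_t)$, where $\zeta_t=(i_t,j(\xi_t),\nabla\phi(\beta^*,\xi_t))$. These random measures are tight by the preceding bound. Any limit in distribution is almost surely the law of a stationary sequence, which we extend to negative times. It has three properties.

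1. The draw $\zeta_s$ has its original law and is independent of $(y_s,w_s)$ and the past. This is the martingale law of large numbers, applied to a countable determining family of bounded continuous test functions.
2. Each row of $w_s$ selects a supported piece maximizing $\langle u_{jk},y_s\rangle$ among supported pieces. Indeed, unsupported pieces have frequency zero by (a), the pieces are affine, and (2) holds.
3. Recursion (9) holds with the selected piece. This follows from (7) and $\eta_{t+1}/\eta_t\to1$.

Almost surely, every block is drawn during $[-N,0)$ for some $N$. Fix such a block sequence and condition on $y_{-N}$. Order the blocks by the time of their last update. Each last update has a conditional density, so the sum of the vectors $p_i^{-1}U_i\gamma_k$ over this interval has a density on $\mathbb R^n$. Thus $y_0$ has a density on $\ker\Pi$.

Ties occur only on finitely many hyperplanes, so they have probability zero. The law of $y_0$ is therefore invariant for (9). Updating blocks $1,\dots,l$ in turn reaches every set of positive Lebesgue measure with positive probability. The walk is thus irreducible, and its invariant law is unique [16]. In every limit, the mean of $w_0$ is $q^\nu$, which proves the claim. ∎

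### D. The limit theorem

**Proposition 1.** In either scheme, suppose that the averages of $A(w_t)$ and $\bar\Sigma(w_t)$ converge in probability, as forms on $V$, to deterministic $A$ and $\Sigma$. Then $\sqrt t\,x_t$ converges to $\mathsf R(A,\Sigma)$ in distribution and with all moments.

*Proof.* We first replace the iterates by an exact solution of a reflection problem. Let

$$K_t=\{z\in K:\ \langle u_{jk'}-u_{jk},z\rangle\le0\ \text{ whenever } w_{t,jk}>0,\ k'\in I_j\},$$

and let $Z_t$ be the projection of $\sqrt t\,x_t$ onto $K_t$. There are finitely many such cones. By (8), Lemmas 1 and 2, and Hoffman's lemma, $Z_t-\sqrt t\,x_t\to0$ a.s.

For large $t$ we have $\langle u(w_t),Z_t\rangle=h(Z_t)=0$, while $\langle u(w_t),\cdot\rangle\le0$ on $K$. Thus $u(w_t)$ is an outward normal to $K$ at $Z_t$. Fix a large $T$, put $\sigma_t=\sqrt{t+1}\,\eta_t$, and define for $t\ge T$

$$\Psi_t=Z_t+\sum_{T<\tau\le t}\sigma_\tau\Pi u(w_\tau).$$

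The point $Z_{t-1}+\Psi_t-\Psi_{t-1}=Z_t+\sigma_t\Pi u(w_t)$ projects onto $K$ at $Z_t$. Hence $Z=\Gamma\Psi$.

Next we compute $\Psi$. Let $X_t=\sqrt t\,\tilde x_t$, $\varepsilon_t=\bar g_t-\hat g_t$ and $B_t=cA(w_t)-\frac12I$. By (6),

$$X_{t+1}=X_t-t^{-1}\big(B_tX_t+o(|X_t|)\big)+\sigma_t\varepsilon_t-\sigma_tu(w_t).$$

Fix $S>0$. Summing, and using $X_t-Z_t=o(1+|Z_t|)$, gives for $T\le t\le Te^S$

$$\Psi_t=Z_T-\sum_{T\le\tau<t}\frac{\Pi B_\tau Z_\tau}{\tau}+\sum_{T\le\tau<t}\sigma_\tau\Pi\varepsilon_\tau+o\Big(1+\max_{T\le\tau\le t}|Z_\tau|\Big). \tag{10}$$

The error bound holds a.s., uniformly in this range, as $T\to\infty$. We view these sequences as step paths in the time $s=\log(t/T)$.

For $v\in V$,

$$\mathsf E_t\langle\varepsilon_t,v\rangle^2=\langle v,\bar\Sigma(w_t)v\rangle-\langle u(w_t),v\rangle^2+o(1). \tag{11}$$

We have $\sigma_t^2\sim c^2/t$. By the hypothesis, Lemma 3(a) and summation by parts, the predictable covariation of the martingale in (10) tends to $c^2s\,\Pi\Sigma\Pi$. The $\varepsilon_t$ have bounded conditional third moments, so Lindeberg's condition holds. The martingale functional central limit theorem [17, Ch. 7] gives convergence of this term to $c\,\Pi W$.

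The Lipschitz property of $\Gamma$ and Gronwall's inequality show that $\max|Z_t|$ is tight. By (10), $\Psi$ is then tight with continuous limits, and so is $Z=\Gamma\Psi$.

Partition $[0,S]$ into short intervals. On each, $Z$ is nearly constant with high probability, and the weighted average of $\Pi B_\tau\Pi$ converges to $\Pi(cA-\frac12I)\Pi$. Thus every limit of $Z$ solves (3). By Lemma 1, its initial value has second moment at most $C$, independently of $S$.

Now let $t\to\infty$ with $T=\lceil te^{-S}\rceil$. By (4), every limit law of $\sqrt t\,x_t$ is within Wasserstein distance $Ce^{-(\theta c-1)S/2}$ of the law at time $S$ of (3) started at zero. Letting $S\to\infty$ identifies it as $\mathsf R(A,\Sigma)$. Lemma 1 gives convergence of moments. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. The following limits hold from every initial point, in distribution and with all moments.

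(a) In the subgradient scheme, $\sqrt t(\beta_t-\beta^*)\to\mathsf R(A(q),\Sigma(q))$ in each of these cases:

- **case (1):** the multiplier $q$ is unique;
- **case (2):** the pieces are affine and $V$ splits (for example, $l=1$), with $q$ any multiplier;
- **case (3):** the hypotheses of Lemma 3(c) hold, with $q=q^\nu$.

(b) In the smoothed scheme, with no further assumption, $\sqrt t(\beta_t-\beta^*)\to\mathsf R(A(q^\circ),\bar\Sigma(q^\circ))$.

*Proof.* We verify the hypothesis of Proposition 1. In the subgradient scheme, $\bar\Sigma(w_t)=\Sigma(w_t)$. Since $A$ and $\Sigma$ are affine, cases (1) and (3) follow from Lemma 3(a) and 3(c).

In case (2), $A$ is constant. For $v\in V$,

$$\langle v,\Sigma(q)v\rangle=\sum_ip_i^{-1}\,\mathsf E\sum_kq_{j(\xi)k}\langle\gamma_k,U_iv\rangle^2 .$$

Since $U_iv\in V$, (2) shows that this is the same for all $q\in\mathcal Q$. So Lemma 3(a) suffices. Part (b) follows from Lemma 3(b). ∎

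**Comparison 1.** *Suppose the multiplier $q$ is unique and $K=V$. If $V$ splits, the two schemes have the same limit law. Otherwise, the subgradient scheme has a strictly larger value of $\lim t\,\mathsf E|x_t|^2$.*

To see this, note that

$$\Sigma(q)-\bar\Sigma(q)=\mathcal S\Big(\sum_j\pi_j\operatorname{Cov}_{k\sim q_j}(u_{jk})\Big)\succeq0. \tag{12}$$

Since $K=V$, the cone generated by $u(\mathcal W)$ is $V^\perp$. Hence $0$ is in the relative interior of $u(\mathcal W)$, which is the image of the relative interior of $\mathcal W$. So $q$ gives positive weight to every piece in $I_j$, and the differences $u_{jk}-u_{jk'}$ with $k,k'\in I_j$ span $V^\perp$. It follows that (12) vanishes on $V$ exactly when $U_iV\subset V$ for all $i$.

Both limits are centered Gaussians. With $B=\Pi(cA(q)-\frac12I)\Pi$, their covariances are $c^2\int_0^\infty e^{-sB}\Pi\Sigma\Pi e^{-sB}ds$ for the respective $\Sigma$. The claim follows.

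## III. Constant factors and the SVM model

In this section, the pieces are affine, $\nabla^2\Phi=\lambda I$, $\omega_i=\frac12|\cdot|^2$, the norms are Euclidean, and $p_i=1/l$. Then $M=lI$. Put $\chi=c\lambda/l>\frac12$. The self-tuned rule has $\chi=1$.

**Proposition 2.** The following hold.

(a) Whenever Theorem 1 gives a limit $\mathsf R(\lambda I,\Sigma)$,

$$\lim_{t\to\infty} t\,\mathsf E|\beta_t-\beta^*|^2=\frac{\chi^2}{2\chi-1}\cdot\frac{\operatorname{tr}(\Pi\Sigma)}{\lambda^2}. \tag{13}$$

(b) For the subgradient scheme on any such problem, all limit points of $t\,\mathsf E|\beta_t-\beta^*|^2$ lie between the minimum and maximum of the right side of (13) over $\Sigma\in\Sigma(\mathcal Q)$.

*Proof.* Equation (3) reads $dX=-(\chi-\frac12)X\,ds+(\chi/\lambda)\Pi\,dW-dR$. Since $K$ is a cone, $\langle X,dR\rangle=0$. For $X(0)=0$, Itô's formula gives

$$\mathsf E|X(S)|^2=\frac{\chi^2}{\lambda^2}\,\mathsf E\int_0^Se^{-(2\chi-1)(S-s)}\,d\operatorname{tr}\langle\Pi W\rangle_s .$$

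Letting $S\to\infty$ proves (a).

For (b), repeat the proof of Proposition 1 along a subsequence. The martingales in (10) remain tight with continuous limits, since their conditional moments obey the same bounds. Uniform integrability makes each limit $c\,\Pi W$ a continuous martingale whose covariation is the limit of the predictable covariations. By (11) and Lemma 3(a), $\operatorname{tr}\langle\Pi W\rangle$ grows at a rate between the extreme values of $\operatorname{tr}(\Pi\Sigma(q))$ over $\mathcal Q$. The display, (4) and Lemma 1 finish the proof. ∎

In Theorem 1, $\Sigma$ does not depend on $c$, and $\chi^2/(2\chi-1)$ is smallest at $\chi=1$. So in the setting of (a), the self-tuned rule minimizes the true constant on each instance, among all stepsizes satisfying Assumption 2.

**Remark 1.** Some condition is needed in Theorem 1(a), and the bounds in Proposition 2(b) can both be attained. Take two blocks in $\mathbb R^2$, let $(s_1,s_2)=\beta^1+\beta^2$, and consider

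$$F(\beta)=\max\{|s_1|,2|s_2|\}+\tfrac12|\beta|^2\quad\text{on }[-3,3]^4.$$

Use exact subgradients and self-tuned steps with $\eta_0<1$. The constraints then never alter a step.

Start in the plane where the second coordinate of each block is zero. For almost every such start, $s_1$ never vanishes, because each possible iterate is one of countably many invertible affine images of the start. The run stays in this plane and is that of the example in Section I. Its multiplier is $(\frac12,\frac12)$, and (13) gives the constant $2$. Starting with the first coordinates zero gives $8$ instead. These are the two extremes in Proposition 2(b). Thus the constant can depend on the initial point, even under strict complementarity.

Now consider the SVM objective of [1],

$$F(\beta)=\frac1m\sum_{j=1}^m\max\{0,1-\langle a_j,\beta\rangle\}+\frac\lambda2|\beta|^2 .$$

Here $a_j$ is a feature vector multiplied by its label, and one example is sampled per iteration. Let $\alpha_j\in[0,1]$ be the dual variables, so that $\lambda\beta^*=\frac1m\sum_j\alpha_ja_j$.

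**Proposition 3.** Suppose the margin vectors $\{a_j:\langle a_j,\beta^*\rangle=1\}$ are linearly independent. Then $V=\{a_j:0<\alpha_j<1\}^\perp$. Put $J(z)=\sum_i|\Pi U_iz|^2$. With self-tuned stepsizes, the limit of $t\,\mathsf E|\beta_t-\beta^*|^2$ is

$$\frac{l}{\lambda^2m}\sum_j\alpha_jJ(a_j)-lJ(\beta^*)\qquad\text{in the subgradient scheme,}$$

$$\frac{l}{\lambda^2m}\sum_j\alpha_j^2J(a_j)-lJ(\beta^*)\qquad\text{in the smoothed scheme.}$$

*Proof.* Independence makes $\alpha$ unique. Each margin vector imposes one condition on $x\in K$. The number $\langle a_j,x\rangle$ must be zero if $0<\alpha_j<1$, nonnegative if $\alpha_j=0$, and nonpositive if $\alpha_j=1$. Independence then gives the formula for $V$.

In the subgradient scheme, $\operatorname{tr}(\Pi\Sigma)=l\,\mathsf EJ(\lambda\beta^*-Ya_j)$, where $j$ is uniform and $Y$ is Bernoulli with mean $\alpha_j$. In the smoothed scheme, $Y$ is replaced by $\alpha_j$. In both cases $\mathsf E[Ya_j]=\lambda\beta^*$. Expanding the quadratic form $J$ and applying (13) gives the result. ∎

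For Lebesgue almost every data set, the hypothesis holds for all $\lambda$ at once. Indeed, any $n$ or fewer of the $a_j$ are then independent, and no $n+1$ lie on an affine hyperplane.

**Comparison 2.** Suppose also that the data are linearly separable. Write the hard-margin solution as $\frac1m\sum_j\bar\alpha_ja_j$, with $\bar\alpha$ its dual variables. For $\lambda<1/\max_j\bar\alpha_j$, this point is $\beta^*$ and $\alpha_j=\lambda\bar\alpha_j$. If $V$ does not split, then $J(a_j)>0$ for some support vector. For a fixed $\mathscr B$ containing $0$, the constants behave as follows when $\lambda\to0$.

| Quantity | Constant factor |
|---|---|
| Upper bound of [1, Proposition 1(c)] | $\Theta(\lambda^{-2})$ |
| Block subgradient scheme | $\Theta(\lambda^{-1})$ |
| Block smoothed scheme | independent of $\lambda$ |
| Either scheme with $l=1$ | $0$ |

The experiments in [1] use $l=1$, where the two schemes have the same limit law.

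## IV. Concluding remarks

We found the limit law of self-tuned RBSMD at a nonsmooth minimizer. Block sampling adds the covariance (12), which a vanishing smoothing removes. The results are asymptotic and assume an interior minimizer. For the subgradient scheme, we have not determined the limit when there are several multipliers and neither case (2) nor case (3) applies. Remark 1 shows that it can then depend on the initial point.

## V. Appendix

**Proof of Lemma 1.** Let $\mathcal L(\beta,z)=\sum_ip_i^{-1}D_i(\beta^i,z^i)$ be the error function of [1]. It satisfies $\theta\mathcal L(\beta,z)\le\mu_F\|\beta-z\|^2$. The standard prox inequality, derived in the proof of [1, Lemma 2], states that for all $z\in\mathscr B$,

$$\mathcal L(\beta_{t+1},z)\le\mathcal L(\beta_t,z)-\eta_t\langle\hat g_t,\beta_t-z\rangle+C\eta_t^2|g_t|^2. \tag{14}$$

The quadratic program defining $q^\circ$ has linear constraints, so it has a Lagrange multiplier for $u(w)=0$. Equivalently, $q^\circ=\mathsf w(y^\circ)$ for some $y^\circ$. For large $t$, set $z_t=\beta^*+\delta_ty^\circ\in\mathscr B$ and $\ell_t=\mathcal L(\beta_t,z_t)$.

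In the smoothed scheme, (5) shows that the weights at $z_t$ are $q^\circ+O(\delta_t)$. Hence $\nabla F_t(z_t)=O(\delta_t)$, with $F_t$ the smoothed objective. In the subgradient scheme, $z_t=\beta^*$. In both cases, strong convexity gives

$$\langle\bar g_t,\beta_t-z_t\rangle\ge\theta\ell_t-C\delta_t\sqrt{\ell_t}.$$

Since $|z_{t+1}-z_t|\le C\delta_t/t$, (14) implies $\ell_{t+1}\le\ell_t+\Delta_t$, where

$$\Delta_t=-\eta_t\langle\hat g_t,\beta_t-z_t\rangle+C\delta_t\sqrt{\ell_t}/t+C(1+|g_t|^2)/t^2 .$$

Choose $1/c<\theta''<\theta'<\theta$. As $\delta_t^2\le1/t$, we have

$$\mathsf E_t\Delta_t\le-\theta'\eta_t\ell_t+Ct^{-2},\qquad \mathsf E_t|\Delta_t|^k\le C_k\big(\ell_t^{k/2}t^{-k}+t^{-2k}\big).$$

Expand $\mathsf E_t(\ell_t+\Delta_t)^N$. Apart from $(1-N\theta'\eta_t)\ell_t^N$, each term is bounded by a sum of terms $Ct^{-1}\ell_t^{N-s}t^{-s}$ with $0<s\le N$. Young's inequality gives

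$$\mathsf E\ell_{t+1}^N\le(1-N\theta''\eta_t)\,\mathsf E\ell_t^N+Ct^{-N-1}.$$

Since $t\eta_t\to c$ and $\theta''c>1$, induction on $t$ gives $\mathsf E\ell_t^N=O(t^{-N})$. The moment bound follows from $|x_t|^2\le C(\ell_t+\delta_t^2)$. Markov's inequality with $N\epsilon>1$ and Borel–Cantelli give the almost sure bound. ∎
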